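# The smallest bias of a sieve profile estimator in the single-index model with smooth design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andresen (2014a) bounds the bias of the wavelet sieve profile estimator in the single-index model. We determine how much another basis can gain. We consider smooth designs on a ball and the population bias of the index, maximized over a Sobolev ball of links of order $\alpha>2$. Any basis that approximates these links at the rate $m^{-\alpha}$ is allowed. With at least three regressors and a least favourable design, the best bound valid at all cut-offs $m$ has order $m^{-2\alpha+1}$. If the cut-offs may be $2m^\sigma$ apart, $0\le\sigma\le1$, the best order is $m^{-2\alpha+(1-\sigma)/2}$. In particular, adding basis functions in pairs gains a factor $\sqrt m$. A Fredholm index prevents local sieves with the usual Bernstein inequality, such as wavelet sieves, from gaining anything.

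*AMS Subject Classification:* Primary 62G20. Secondary 62G08, 47A53.

## 1 Introduction

This paper asks how small the bias of a sieve profile estimator can be made by the choice of the basis. Consider the single-index model

$$Y=f(X^\top\theta^*)+\varepsilon,\qquad E[\varepsilon\mid X]=0 .$$

The regressor $X$ lies in the unit ball of $\mathbb R^p$, $p\ge2$, and $\theta^*$ is an interior point of the half sphere $\Theta=\{\|\theta\|=1,\ \theta_1\ge0\}$. Fix real functions $e_1,e_2,\dots$ on $(-1,1)$ and put $V_m=\operatorname{span}(e_1,\dots,e_m)$. The profile least squares estimator with cut-off $m$ aims at a minimizer $\theta_m^*\in\Theta$ of

$$R_m(\theta)=\min_{g\in V_m}E\big(f(X^\top\theta^*)-g(X^\top\theta)\big)^2 .$$

We study

$$b(m)=\sup\|\theta_m^*-\theta^*\|,$$

where the supremum runs over all links $f$ in a Sobolev ball of order $\alpha>2$ and over all minimizers.

Andresen and Spokoiny (2014) work under a condition **(bias)**. It requires a decreasing function $\hat\alpha(m)$ that dominates the bias in the information norm. For $n$ observations that norm is of order $\sqrt n\,\|\theta_m^*-\theta^*\|$. Andresen (2014a) obtains such a function from conditions on the Hessian of the contrast. For Daubechies wavelets and a Lipschitz design density, his bound consists of a remainder and the two terms

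$$\alpha(m)\le C\sqrt n\,m^{-\alpha-1/2},\qquad \tau(m)\le C\sqrt n\,m^{-2\alpha+1};$$

see also Andresen (2014b).

For a smooth design the first term can be removed by the familiar bound of a semiparametric bias by a product of two approximation errors (Donald and Newey, 1994; Newey, 1994). Here these are essentially the errors for $f$ and $f'$, and their product has the order $m^{-2\alpha+1}$ found in $\tau(m)$. The product bound ignores cancellation between $f$ and $f'$, so a well chosen basis might do better.

Among bases that approximate the links at the rate $m^{-\alpha}$, the answer depends on where the bound is required to hold.

| Cut-offs | Best possible order of $b(m)$ |
|---|---|
| all $m$ | $m^{-2\alpha+1}$ |
| all even $m$ | $m^{-2\alpha+1/2}$ |
| a sequence with gaps at most $2m^\sigma$, $0\le\sigma\le1$ | $m^{-2\alpha+(1-\sigma)/2}$ |
| an arbitrarily sparse sequence | $m^{-2\alpha}$ |

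Each order is attained by one basis for all the smooth designs of Section 2. For $p\ge3$ there is a smooth design for which no basis improves on any of them, even a basis tailored to that design and to $\theta^*$. The first line is sharp for every smooth design, $p\ge 2$, whose conditional mean $E[X\mid X^\top\theta^*]$ is not always parallel to $\theta^*$.

We know of no earlier lower bound for this bias that covers all bases. The closest phenomenon is due to Castillo (2012). He shows that two nearly identical Gaussian priors, one of which treats sines and cosines alike, give different biases for a shift parameter.

Our proofs borrow several tools. Lemma A.4 is a finite rank variant of the quantum Sobolev inequalities (see Lafleche, 2022), proved with the phase space averaging of Werner (1984). The last step for Theorem 2.3 is the argument of Halmos (1968) that a proper isometry is not quasitriangular. The construction uses frames in the manner of Daubechies, Grossmann and Meyer (1986), with the wave packet scaling of Córdoba and Fefferman (1978) when $\sigma=0$. It also uses the classical representation of ridge regression as least squares with augmented data.

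## 2 Main results

Fix $a\ge0$ and let $\nu$ be the law on the unit ball with density proportional to $(1-\|x\|^2)^a$. Under $\nu$ every index $X^\top\theta$ has the density $w_0(t)\propto(1-t^2)^{a+(p-1)/2}$. Write $H^\alpha=H^\alpha(-1,1)$, with norm $\|\cdot\|_\alpha$. The following three conditions are assumed throughout.

**(Cond$_X$)** The law of $X$ is $q\,d\nu$, where $q\in C^\infty(\mathbb R^p)$ is positive on the closed unit ball.

**(Cond$_f$)** The link ranges over a closed ball $\mathcal F\subset H^\alpha$, $\alpha>2$, which has positive radius and contains no constant function.

For $a\ge1$ these designs satisfy the Lipschitz condition of Andresen (2014a). Let $w$ be the density of $T=X^\top\theta^*$. Let $P_m$ be the orthogonal projection of $L^2(w)$ onto $V_m$, and $Q_m=I-P_m$.

**(approx)** The $e_k\in L^2(w_0)$ are linearly independent, and $\|Q_mg\|_w\le Cm^{-\alpha}\|g\|_\alpha$ for all $g\in H^\alpha$ and all $m$.

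We call such a sequence a *basis*. Since $w\asymp w_0$, this notion does not depend on $q$. Orthonormalizing a basis in $L^2(w_0)$ leaves the sieves unchanged.

Constants $c,C>0$ never depend on $m$ or on $f\in\mathcal F$. The design enters through the curve

$$\mu(t)=E[X\mid T=t]-t\theta^* .$$

**Theorem 2.1.** *Every basis satisfies $b(m)\le Cm^{-2\alpha+1}$. If $\mu\not\equiv0$, then for every basis there is an integer $L$ such that for all large $m$*

$$\frac1m\sum_{k=m}^{Lm}b(k)\ge c\,m^{-2\alpha+1}.$$

So if $\mu\not\equiv0$, the best function $\hat\alpha(m)$ for which **(bias)** holds uniformly on $\mathcal F$ has order $\sqrt n\,m^{-2\alpha+1}$, whatever the basis.

The picture changes if some cut-offs are skipped. For $\sigma\in[0,1]$, call an infinite set $\mathcal M=\{m_1<m_2<\cdots\}\subset\mathbb N$ a *$\sigma$-scale* if $m_{i+1}-m_i\le2m_i^\sigma$ for all $i$.

**Theorem 2.2.**

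*(a) For every $\sigma\in[0,1]$ there are a basis and a $\sigma$-scale $\mathcal M$, depending only on $(\alpha,\sigma,a,p)$, such that for every $q$, $\theta^*$ and $\mathcal F$*

$$b(m)\le Cm^{-2\alpha+(1-\sigma)/2},\qquad m\in\mathcal M .$$

*For $\sigma=0$ one can take $\mathcal M=2\mathbb N$.*

*(b) Let $\sigma<1$, and let $\mu(t_0)$ and $\mu'(t_0)$ be linearly independent for some $t_0$. Then every basis and every $\sigma$-scale satisfy*

$$\limsup_{m\in\mathcal M}\ m^{2\alpha-(1-\sigma)/2}\,b(m)>0 .$$

*(c) For $p\ge3$ and every $\theta^*$ there is a design as in (b) for which every basis satisfies $\liminf_m m^{2\alpha}b(m)>0$.*

Theorem 2.1 leaves open whether a standard basis does better at special cut-offs, such as complete wavelet levels. Two further conditions exclude this.

**(loc)** $\|Q_m\varphi P_m\|\to0$ for every multiplier $\varphi\in C_c^\infty(-1,1)$.

**(Bern)** There are an open interval $I_1\subset(-1,1)$ on which $\mu\not\equiv0$, and numbers $\Lambda_m\ge1$, such that $\|g'\|_{L^2(I_1)}\le\Lambda_m\|g\|_w$ for all $g\in V_m$.

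**Theorem 2.3.** *If a basis satisfies* **(loc)** *and* **(Bern)**, *then $\liminf_m\Lambda_m^{2\alpha-1}b(m)>0$.*

**Remark 2.1.** Condition **(loc)** is a weak form of the condition $(\upsilon\varkappa)$ of Andresen (2014a). That condition implies

$$|\langle g,h\rangle_w|\le\beta(m)\|g\|_w\|h\|_w,\qquad g\in V_m,\quad h\in\operatorname{span}\{e_k:k>m\},$$

with $\beta(m)\to0$. Suppose it holds for every $q$. Apply it to $w$ and to the normalization of $(1+\varphi)w$, where $|\varphi|\le1/2$. This gives $\|P_mh\|_w=o(1)\|h\|_w$ and $\langle\varphi g,h\rangle_w=o(1)\|g\|_w\|h\|_w$. The vectors $Q_mh$ are dense in $V_m^\perp$, so **(loc)** follows.

**Remark 2.2.** Like the bound of Andresen (2014a), these results concern the population target $\theta_m^*$. The least favourable link may change with $m$. The upper bounds use smoothness of $q$ and are not claimed for all Lipschitz designs. The basis in Theorem 2.2(a) contains bumps on sets of exponentially small probability. It shows that the lower bounds are sharp, and we make no claim about the stochastic error of the corresponding estimator.

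## 3 Application to wavelet sieves

Take compactly supported orthonormal $C^2$ wavelets with at least $\alpha$ vanishing moments. List the scaling functions of one level and then the wavelets, level by level. Restrict them to $(-1,1)$ and omit any function that depends linearly on its predecessors. The standard Jackson inequality gives **(approx)**.

**Corollary 3.1.** *If $\mu\not\equiv0$, this basis satisfies $b(m)\asymp m^{-2\alpha+1}$ for all large $m$.*

*Proof.* Every $g\in V_m$ is the restriction of a sum $\sum\eta_ku_k$ of scaling functions and wavelets of a single level. The $u_k$ are orthonormal in $L^2(\mathbb R)$ and satisfy $\|u_k'\|_{L^2}\le Cm$. Their supports have length $O(1/m)$ and bounded overlap.

By Bessel's inequality, the $u_k$ supported in a fixed compact subset of $(-1,1)$ satisfy $\sum\eta_k^2\le C\|g\|_w^2$. This gives **(Bern)** with $\Lambda_m=Cm$. For points $t_k\in\operatorname{supp}u_k$ it also gives

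$$\Big\|\varphi g-\sum\varphi(t_k)\eta_ku_k\Big\|_w\le Cm^{-1}\|g\|_w .$$

This is the discrete commutator property (Bertoluzza, 1999), and it implies **(loc)**. Now apply Theorems 2.1 and 2.3. ∎

For these designs the wavelet bias is therefore $o(n^{-1/2})$ uniformly on $\mathcal F$, with $m\to\infty$, exactly when $m\gg n^{1/(4\alpha-2)}$. The bound of Andresen (2014a) requires $m\gg n^{1/(2\alpha+1)}$. For the bases of Theorem 2.2(a), it suffices that $m\in\mathcal M$ and $m\gg n^{1/(4\alpha-1+\sigma)}$.

**Remark 3.1.** Condition **(loc)** cannot be dropped from Theorem 2.3. On $(-1,0)$ the sieves of Theorem 2.2(a) consist of trigonometric polynomials of degree $O(m)$. Such polynomials satisfy $\|g'\|_{L^2(I_1)}\le Cm\|g\|_{L^2(I_2)}$ for intervals $I_1\Subset I_2$ (Lubinsky, 2001). Hence **(Bern)** holds with $\Lambda_m=Cm$ whenever $\mu\not\equiv0$ on $(-1,0)$.

## A Appendix

### A.1 The conditions

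For a unit vector $\theta$ put

$$\mathcal E_\theta F(t)=E_\nu[F(X)\mid X^\top\theta=t]=\int F\big(t\theta+\sqrt{1-t^2}\,z\big)\,\kappa_\theta(dz).$$

Here $\kappa_\theta$ is a symmetric law on the unit ball of $\theta^\perp$ that does not depend on $t$. The integral is even in $\sqrt{1-t^2}$, so $\mathcal E_\theta F\in C^\infty[-1,1]$ for smooth $F$.

Hence $w/w_0=\mathcal E_{\theta^*}q$ is smooth and positive on $[-1,1]$, and $\mu$ is smooth with $\mu(\pm1)=0$. For unit vectors $v\perp\theta^*$ and $\mu_v=v^\top\mu$, it follows that

$$|(\mu_vw)'|\le Cw. \tag{A.1}$$

We also work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure. There $\partial$ is differentiation, $D=-i\partial$, and $U$ is multiplication by $e^{iy}$, so that $[D,U]=U$. Put $J=(1+D^2)^{1/2}$ and $\|F\|_\beta=\|J^\beta F\|$.

We write $\phi\otimes\phi=\langle\cdot,\phi\rangle\phi$ and $\chi(x)=(1-|x|)_+$. Spaces are complexified when needed. Commutators with $D$ are read as forms on smooth functions.

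### A.2 The bias as a commutator

For real $g\in H^\alpha$ define

$$B_v(g)=\langle Q_mg,\mu_vg'\rangle_w+\frac12\int(Q_mg)^2(\mu_vw)'\,dt .$$

This expression is quadratic in $g$ and linear in $v$. Maxima over $v$ refer to unit vectors orthogonal to $\theta^*$.

**Lemma A.1.** *For every $f\in\mathcal F$ and every minimizer $\theta_m^*$,*

$$c\max_v|B_v(f)|\le\|\theta_m^*-\theta^*\|\le C\Big(\max_v|B_v(f)|+\|Q_mf\|_w^2\Big). \tag{A.2}$$

*Moreover, for all real $g\in H^\alpha$,*

$$\max_v|B_v(g)|\le C\,b(m)\|g\|_\alpha^2 . \tag{A.3}$$

*Proof. Smoothness in $\theta$.* Put $\omega_\theta=\mathcal E_\theta q$ and $h_\theta=\mathcal E_\theta[q\,f(\cdot^\top\theta^*)]$. The index $X^\top\theta$ has density $w_\theta=\omega_\theta w_0$. The regression function of $f(T)$ on $X^\top\theta$ is $f_\theta=h_\theta/\omega_\theta$.

For rotations $O$ we have $\mathcal E_{O\theta^*}F=\mathcal E_{\theta^*}(F\circ O)$. The map $O\mapsto F\circ O$ is $C^2$ into $L^2(\nu)$ when $F$ is in $H^2$ of the ball. Therefore $\theta\mapsto\omega_\theta\in L^\infty$ and $\theta\mapsto h_\theta\in L^2(w_0)$ are $C^2$. Their derivatives are jointly continuous in $(\theta,f)\in\Theta\times H^2$. Note that $\mathcal F$ is compact in $H^2$.

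Let $P^0$ be the projection onto $V_m$ in $L^2(w_0)$. Then

$$R_m(\theta)=Ef(T)^2-\big\langle(P^0\omega_\theta P^0)^{-1}P^0h_\theta,\ h_\theta\big\rangle_{w_0},$$

and $P^0\omega_\theta P^0\ge c$ on $V_m$. So the first two derivatives of $R_m$ are bounded uniformly in $m$ and $f$.

*The lower bound.* A minimizer is either stationary or on the boundary of $\Theta$, which is at a fixed distance from $\theta^*$. In both cases $\|\nabla R_m(\theta^*)\|\le C\|\theta_m^*-\theta^*\|$.

Write $R_m=R_\infty+d_m$, where

$$R_\infty(\theta)=E\big(f(T)-f_\theta(X^\top\theta)\big)^2,\qquad d_m(\theta)=\min_{g\in V_m}\int(f_\theta-g)^2w_\theta .$$

For test functions $\varphi$, differentiate $E\varphi(X^\top\theta)$ and $Ef(T)\varphi(X^\top\theta)$ at $\theta^*$ in direction $v$. This gives

$$\partial_vw_\theta=-(\mu_vw)',\qquad \partial_vf_\theta=-\mu_vf' .$$

Since $R_\infty$ is minimal at $\theta^*$, the envelope formula yields $\partial_vR_m(\theta^*)=-2B_v(f)$. This proves the left half of (A.2).

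*The upper bound.* The second derivative of $R_\infty$ at $\theta^*$ in direction $v$ is

$$2E\big[f'(T)^2(v^\top X-\mu_v(T))^2\big]>0 .$$

Suppose $R_\infty(\theta)=0$ for some $\theta\in\Theta\setminus\{\theta^*\}$. Then $f(x^\top\theta^*)$ is a function of $x^\top\theta$ on the ball. Differentiating in a direction orthogonal to $\theta$ but not to $\theta^*$ gives $f'\equiv0$, which is excluded. By compactness, $R_\infty(\theta)\ge c\|\theta-\theta^*\|^2$ on $\Theta\times\mathcal F$.

Put $r=Q_mf$ and write $\theta=\theta_m^*=\theta^*\cos\delta+v\sin\delta$ with $0\le\delta<\pi$. From $R_\infty(\theta)\le R_m(\theta^*)=\|r\|_w^2$ we get $\delta\le C\|r\|_w$. Since $\int grw=0$ for $g\in V_m$, completing a square gives

$$d_m(\theta)\ge2\int f_\theta\,rw-\int\frac{r^2w^2}{w_\theta}\ge\|r\|_w^2-2\delta\langle r,\mu_vf'\rangle_w-C\delta^2\|r\|_w-C\delta\|r\|_w^2 .$$

With (A.1) we obtain

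$$c\delta^2\le R_\infty(\theta)\le\|r\|_w^2-d_m(\theta)\le C\delta\big(|B_v(f)|+\|r\|_w^2\big).$$

This is the right half of (A.2).

Finally, let $f_0$ be the centre of $\mathcal F$. Then $2B_v(g)=B_v(f_0+g)+B_v(f_0-g)-2B_v(f_0)$. So (A.3) follows from (A.2) and homogeneity. ∎

For the lower bounds we move a small interval to the circle. Suppose $\mu(t_0)\ne0$ and put $v_1=\mu(t_0)/\|\mu(t_0)\|$. Choose a compact interval $I_0\subset(-1,1)$ around $t_0$ on which $\mu_{v_1}>0$. Let $y:I_0\to[-\pi,\pi]$ be the increasing bijection for which $\mu_{v_1}y'$ is constant. Then

$$\iota F=(F\circ y)\sqrt{y'/(2\pi w)}\ 1_{I_0}$$

is an isometry of $L^2(\mathbb T)$ into $L^2(w)$.

Fix a smooth $\zeta$ with support $[-3,3]$, with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. Put

$$Z=\iota\zeta,\qquad S_m=Z^*Q_mZ .$$

The map $Z$ is bounded from $H^\alpha(\mathbb T)$ to $H^\alpha$.

**Lemma A.2.** *For smooth $F,G$ on $\mathbb T$,*

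$$|\langle[D,S_m]F,G\rangle|\le C\big(\|F\|\|G\|+b(m)\|F\|_\alpha\|G\|_\alpha\big). \tag{A.4}$$

*If $\mu(t_0)$ and $\mu'(t_0)$ are linearly independent and $I_0$ is small enough, then also*

$$|\langle[U,S_m]F,G\rangle|\le C\big(\|F\|_{-1}\|G\|+b(m)\|F\|_{\alpha-1}\|G\|_\alpha\big). \tag{A.5}$$

*Proof.* Write $S=S_m$. Let $\varphi$ be a real smooth function on $\mathbb T$ that agrees with $(\mu_vy')\circ y^{-1}$ on $[-3,3]$. Then $\|\mu_v(ZF)'-Z(\varphi F')\|_w\le C\|F\|$.

By (A.1), for real $F$ the quadratic form $\langle SF,\varphi F'\rangle-B_v(ZF)$ is bounded in absolute value by $C\|F\|^2$. The form $B_v(ZF)$ is bounded by (A.3). Polarizing the two forms separately shows that

$$S\varphi\partial-\partial\varphi S=[S,\varphi]\partial+\varphi[S,\partial]-\varphi'S$$

obeys the bound in (A.4). For $v=v_1$ we can take $\varphi$ constant, which proves (A.4).

For general $v$ it now follows that $[S,\varphi](1+\partial)$ obeys the same bound. Equivalently, (A.5) holds with $\varphi$ in place of $U$. We have

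$$[S,e^{i\lambda\varphi}]=i\int_0^\lambda e^{i(\lambda-x)\varphi}[S,\varphi]e^{ix\varphi}\,dx ,$$

and the norm of multiplication by $e^{ix\varphi}$ on each $H^\beta(\mathbb T)$ grows at most polynomially in $x$. By Fourier inversion, (A.5) therefore holds with $\Phi(\varphi)$ in place of $U$, for every $\Phi\in C_c^\infty(\mathbb R)$.

Choose $v\perp v_1$ with $v^\top\mu'(t_0)\ne0$. Then $(\mu_v/\mu_{v_1})'(t_0)\ne0$, so $\varphi'\neq0$ on $[-3,3]$ if $I_0$ is small. Hence $e^{iy}=\Phi(\varphi(y))$ on $[-3,3]$ for a suitable $\Phi$. Since $S$ has a factor $\zeta$ on each side, $[U,S]=[\Phi(\varphi),S]$. ∎

### A.3 Proof of Theorem 2.1

Interpolating **(approx)** with the trivial $L^2$ bound gives $\|Q_mg\|_w\le Cm^{1-\alpha}\|g\|_{\alpha-1}$. Therefore

$$|\langle Q_mf,\mu_vf'\rangle_w|\le\|Q_mf\|_w\|Q_m(\mu_vf')\|_w\le Cm^{1-2\alpha}.$$

The upper bound follows from (A.1) and (A.2).

For the lower bound fix $m$, and put $N=12m$ and $G=\chi((D-2N)/N)$. For $k<l$ define

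$$A_{k,l}=G(S_k-S_l)G,\qquad \beta_{k,l}=1+m^{2\alpha}\big(b(k)+b(l)\big).$$

The operator $A_{k,l}$ is nonnegative and has rank at most $l-k$.

**Lemma A.3.** *There is an integer $L\ge2$ such that $\operatorname{tr}A_{m,l}\ge m$ for all $m$ and all $l\ge Lm$.*

*Proof.* We compute traces in the Fourier basis. Each $Ze^{ijy}$ has squared norm $\|\zeta\|^2>1/2$, and $P_mZ$ has squared Hilbert–Schmidt norm at most $m$. Hence $\operatorname{tr}GS_mG\ge\frac12\operatorname{tr}G^2-m$.

By **(approx)**, $\operatorname{tr}GS_lG\le C(N/l)^{2\alpha}\operatorname{tr}G^2$, which is at most $\frac14\operatorname{tr}G^2$ for large $L$. Finally, $\operatorname{tr}G^2\ge2N/3=8m$. ∎

Now $S_k-S_{k+1}=\phi\otimes\phi$ for a *real* function $\phi$. Let $\phi_+=1_{[N,3N]}(D)\phi$. Since $\phi$ is real, $\overline{\phi_+}=1_{[-3N,-N]}(D)\phi$. Consequently

$$\big\langle[D,\phi\otimes\phi]\,\overline{\phi_+},\ \phi_+\big\rangle=2\|\phi_+\|^2\langle D\phi_+,\phi_+\rangle\ge2N\|\phi_+\|^4 .$$

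By (A.4) the left side is at most $C\beta_{k,k+1}\|\phi_+\|^2$. So $\operatorname{tr}A_{k,k+1}\le\|\phi_+\|^2\le C\beta_{k,k+1}/m$. Summing over $m\le k<Lm$ and using Lemma A.3 gives

$$m\le C+Cm^{2\alpha-1}\sum_{k=m}^{Lm}b(k).$$

For large $m$ this is the claim. ∎

### A.4 Proof of Theorem 2.2(b) and (c)

An operator of small rank cannot nearly commute with both $U$ and $D$.

**Lemma A.4.** *Let $A\ge0$ on $L^2(\mathbb T)$ have rank at most $s$, with range consisting of trigonometric polynomials. For every integer $\ell\ge2s$,*

$$\|A\|\le2\ell\,\|[U,A]\|+\frac{8\pi s}{\ell}\,\|[D,A]\| .$$

*Proof.* Put $\xi=4\pi s/\ell\le2\pi$. Let $\tilde A$ be the average of $U^je^{ixD}Ae^{-ixD}U^{-j}$ over $0\le j<\ell$ and $0\le x\le\xi$. Then

$$\|A-\tilde A\|\le\ell\|[U,A]\|+\xi\|[D,A]\| .$$

Parseval's identity gives

$$\sum_{j\in\mathbb Z}\int_0^{2\pi}|\langle U^je^{ixD}\phi,F\rangle|^2dx=2\pi\|\phi\|^2\|F\|^2 .$$

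Applying this to the eigenvectors of $A$, we get $\|\tilde A\|\le2\pi\operatorname{tr}A/(\ell\xi)\le\|A\|/2$. ∎

*Proof of (b).* The multiplier $G$ is supported in $[N,3N]$, and $\|[U,G]\|\le1/N$. So Lemma A.2 gives

$$\|[D,A_{k,l}]\|+m\|[U,A_{k,l}]\|\le C\beta_{k,l}.$$

Take a large $m\in\mathcal M$. Let $m=k_0<\dots<k_r$ be consecutive elements of $\mathcal M$, where $k_r$ is the first that is at least $Lm$. Their gaps are at most $s=\lceil2(Lm)^\sigma\rceil\le m$.

Lemma A.4 with $\ell=2\lceil\sqrt{ms}\rceil$ gives $\|A_{k_i,k_{i+1}}\|\le C\sqrt{s/m}\,\beta_{k_i,k_{i+1}}$. By Lemma A.3,

$$m\le\sum_{i<r}(k_{i+1}-k_i)\|A_{k_i,k_{i+1}}\|\le Cm\sqrt{s/m}\,\max_i\beta_{k_i,k_{i+1}} .$$

The maximum is therefore at least $cm^{(1-\sigma)/2}$, which tends to infinity. Hence $b(k_i)\ge cm^{-2\alpha+(1-\sigma)/2}$ for some $k_i\in[m,(L+1)m]$. ∎

*Proof of (c).* Let $v_1,v_2,\theta^*$ be orthonormal and put

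$$q(x)=1+\sum_{i=1}^2(v_i^\top x)\,s_i(x^\top\theta^*)$$

with small $s_i\in C_c^\infty(-1,1)$. Then $w=w_0$ and $\mu_{v_i}(t)=c(1-t^2)s_i(t)$. Up to a small common factor $\epsilon>0$, we can thus prescribe $\mu_{v_1}$ and $\mu_{v_2}$ freely in $C_c^\infty(-1,1)$.

In this proof use the variable $y=\int_0^tw$, and write $\mu_{v_i}w=\epsilon\,\xi_i(y)$. Then $L^2(w)=L^2(dy)$. With derivatives taken in $y$,

$$\epsilon^{-1}B_{v_i}(g)=\int(Q_mg)\,\xi_ig'\,dy+\frac12\int(Q_mg)^2\xi_i'\,dy .$$

Choose $\xi_1=1$ and $\xi_2=y$ near zero, with $\xi_2'\ge-1/2$ everywhere. Then $\mu(0)$ and $\mu'(0)$ are linearly independent. There is $y_1>0$ such that, for all $|y_0|\le y_1$, the function $\xi=\xi_2-y_0\xi_1$ equals $y-y_0$ on $[-2y_1,2y_1]$ and satisfies $\xi'\ge-1$ everywhere.

Fix a real $g\in C_c^\infty(-y_1,y_1)$ of unit $L^2$ norm. For $\lambda\ge1$ put

$$g_\lambda(y)=\lambda^{1/2}g(\lambda(y-y_0)),\qquad d(\lambda)=\|Q_mg_\lambda\|_w^2 .$$

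We have $\lambda\partial_\lambda g_\lambda=\frac12g_\lambda+\xi g_\lambda'$ and $\|g_\lambda\|_\alpha\le C\lambda^\alpha$. So (A.3) gives

$$\lambda d'(\lambda)=d(\lambda)+\frac2\epsilon B_{v_2-y_0v_1}(g_\lambda)-\int(Q_mg_\lambda)^2\xi'\,dy\le2d(\lambda)+Cb(m)\lambda^{2\alpha}.$$

Integrating, and bounding $d(1)$ by **(approx)**, we find

$$d(\lambda)\le C\lambda^2m^{-2\alpha}+Cb(m)\lambda^{2\alpha},$$

uniformly in $y_0$.

For $\lambda=2m$ there are $2m$ centres $y_0$ for which the functions $g_\lambda$ have disjoint supports. These functions are orthonormal and $\dim V_m=m$, so one of them has $d(\lambda)\ge1/2$. Hence $b(m)\ge cm^{-2\alpha}$ for large $m$. ∎

### A.5 Proof of Theorem 2.2(a)

We first build wave packets whose partial frame operators have small commutators.

**Lemma A.5.** *For $\sigma\in[0,1]$ there are real trigonometric polynomials $\phi_k$ of degree at most $Ck$, and a $\sigma$-scale $\mathcal M$, such that $A_m=\sum_{k\le m}\phi_k\otimes\phi_k$ has the following properties.*

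1. *$\|A_m\|\le Cm^{2\alpha}$ for all $m$.*
2. *$A_m\ge cm^{2\alpha}1_{\{|D|\le cm\}}$ for all large $m$.*
3. *$\|[D,A_m]\|+m\|[U,A_m]\|\le Cm^{2\alpha+(1-\sigma)/2}$ for $m\in\mathcal M$.*

*If $\sigma=0$, then $\mathcal M=2\mathbb N$.*

*Proof.* The construction has stages $j=0,1,\dots$. At stage $j$ put

$$N=4^j,\qquad h=4^{(\lfloor\sigma j\rfloor-1)_+},\qquad K=\sqrt{Nh},\qquad \delta=\frac{2\pi}{16K}.$$

Then $h$ divides $K$, $K$ divides $N$, and $K/h=N/K\asymp N^{(1-\sigma)/2}$.

For $0\le l\le N/K$ let $G_l(k)=\chi((k-lK)/K)$. For $x$ in the grid $\delta\mathbb Z/2\pi\mathbb Z$ let

$$g_{l,x}(t)=(16K)^{-1/2}\sum_kG_l(k)e^{ik(t-x)} .$$

For a real function $\vartheta$ on the grid define

$$A_l[\vartheta]=\sum_x\vartheta(x)\,g_{l,x}\otimes g_{l,x}=G_l(D)\,M\,G_l(D).$$

In the Fourier basis, $M$ is the Toeplitz matrix with entries $(16K)^{-1}\sum_x\vartheta(x)e^{-i(k-k')x}$. Its section on any $16K$ consecutive frequencies is circulant, with eigenvalues $\vartheta(x)$. Conjugation by $U$ shifts $G_l$ by one step and leaves $M$ unchanged. Therefore

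$$A_l[1]=G_l(D)^2,\qquad\|A_l[\vartheta]\|\le\|\vartheta\|_\infty,\qquad\|[U,A_l[\vartheta]]\|\le2\|\vartheta\|_\infty/K. \tag{A.6}$$

Next, $F(x)=e^{-ixD}A_l[\vartheta]e^{ixD}$ is a trigonometric polynomial in $x$ of degree at most $2K$. The norm $\|F'(x)\|$ equals $\|[D,A_l[\vartheta]]\|$ for every $x$. Bernstein's inequality, applied to matrix elements, gives $\|F''\|\le2K\|F'\|$. By Taylor's formula,

$$\delta\|F'\|\le\|F(\delta)-F(0)\|+\delta^2K\|F'\| .$$

Since $\delta K<1/2$ and $F(\delta)=A_l[\vartheta(\cdot-\delta)]$, we obtain

$$\|[D,A_l[\vartheta]]\|\le CK\,\|\vartheta(\cdot-\delta)-\vartheta\|_\infty . \tag{A.7}$$

The tents $\vartheta_i(x)=\chi(\operatorname{dist}(x,ih\delta)/(h\delta))$, $1\le i\le16K/h$, sum to one on the grid. Each is positive at $2h-1$ grid points. The *block* $(j,l,i)$ consists of the $4h-2$ functions

$$N^\alpha\sqrt{2\vartheta_i(x)}\,\operatorname{Re}g_{l,x},\qquad N^\alpha\sqrt{2\vartheta_i(x)}\,\operatorname{Im}g_{l,x},\qquad\text{where }\vartheta_i(x)>0 .$$

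Some of them may vanish. The block adds $N^{2\alpha}(A_l[\vartheta_i]+\overline{A_l[\vartheta_i]})$ to the frame operator, where the bar denotes the operator with complex conjugate kernel. Order the blocks lexicographically, and let $\mathcal M$ be the set of indices at which a block ends.

Stage $j$ has between $32N$ and $128N$ elements, all of degree at most $2N$. So its indices are of order $N$. A block has length $2$ if $h=1$. Otherwise its length is at most $4h\le N^\sigma$, and at least $N$ elements precede it. Thus $\mathcal M$ is a $\sigma$-scale.

At the end of a block, the total contribution of stage $j$ is $N^{2\alpha}(A+\overline A)$, where

$$A=\sum_{l'<l}G_{l'}(D)^2+A_l[\vartheta_1+\dots+\vartheta_i].$$

The sum of tents lies in $[0,1]$ and has increments at most $1/h$. By (A.6) and (A.7),

$$\|A\|\le2,\qquad\|[D,A]\|\le CK/h,\qquad\|[U,A]\|\le C/K .$$

The same bounds hold for $\overline A$. Summing the geometric series over the stages gives 3, and by monotonicity also 1. A completed stage has $A+\overline A\ge\frac12 1_{\{|D|\le N\}}$, which gives 2. ∎

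Now regard $(-1,1)$ as a subset of $\mathbb T$. Extend elements of $H^\alpha$ boundedly, and $\mu$ smoothly, to $\mathbb T$. Fix a nonzero real $\psi\in C_c^\infty(1,2)$. Let $\psi_k(t)$ be $\psi(2^k(1-t))$, normalized in $L^2(w_0)$. These bumps have disjoint supports in $(0,1)$. Define

$$e_k=J^{-\alpha}\phi_k+\psi_k .$$

The bumps make least squares behave like ridge regression on the wave packets.

**Lemma A.6.** *The sequence $(e_k)$ satisfies* **(approx)**.

*Proof.* Suppose that a finite sum $\sum\eta_ke_k$ vanishes. The trigonometric polynomial $\sum\eta_kJ^{-\alpha}\phi_k$ then vanishes on $(-1,0)$, and hence everywhere. So $\sum\eta_k\psi_k=0$ and $\eta=0$.

Let $m$ be large, $g\in H^\alpha$ and $\tilde g=1_{\{|D|\le cm\}}g$. By property 2,

$$|\langle J^\alpha\tilde g,F\rangle|\le Cm^{-\alpha}\|g\|_\alpha\Big(\sum_{k\le m}|\langle\phi_k,F\rangle|^2\Big)^{1/2}\qquad\text{for all }F .$$

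Thus $J^\alpha\tilde g=\sum_{k\le m}\eta_k\phi_k$ with $\|\eta\|\le Cm^{-\alpha}\|g\|_\alpha$. The difference $g-\sum\eta_ke_k=g-\tilde g-\sum\eta_k\psi_k$ has $L^2(w)$ norm at most $Cm^{-\alpha}\|g\|_\alpha$. Small $m$ only affect the constant. ∎

By (A.2), the next lemma completes the proof of Theorem 2.2(a).

**Lemma A.7.** *For this basis, $\max_v|B_v(f)|\le Cm^{-2\alpha+(1-\sigma)/2}$ for all $f\in\mathcal F$ and $m\in\mathcal M$.*

*Proof.* Put $r=Q_mf$ and write $P_mf=g+z$, where

$$g=\sum_{k\le m}\eta_kJ^{-\alpha}\phi_k,\qquad z=\sum_{k\le m}\eta_k\psi_k .$$

Two applications of **(approx)** give

$$|\langle r,F\rangle_w|=|\langle r,Q_mF\rangle_w|\le Cm^{-2\alpha}\|F\|_\alpha . \tag{A.8}$$

So there is a real $\varrho\in L^2(\mathbb T)$ with $\|\varrho\|\le Cm^{-2\alpha}$ and $\langle r,F\rangle_w=\langle\varrho,J^\alpha F\rangle$ for $F\in H^\alpha(\mathbb T)$. Since $\mu_vw$ vanishes at $\pm1$, integration by parts gives

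$$B_v(f)=\langle r,\mu_v(f-r)'\rangle_w=\langle r,\mu_vg'\rangle_w+\langle r,\mu_vz'\rangle_w .$$

*Step 1: the normal equations.* Let $\gamma=(w/w_0)(1)>0$. The numbers $\gamma_k=\|\psi_k\|_w^2$ are bounded below and equal $\gamma+O(2^{-k})$. The equation $\langle r,e_k\rangle_w=0$ reads

$$\gamma_k\eta_k=\langle\varrho,\phi_k\rangle+\langle f-g,\psi_k\rangle_w .$$

Property 1 gives $\|\phi_k\|\le Ck^\alpha$, so $|\langle\varrho,\phi_k\rangle|\le C$ for $k\le m$. Also $\int|\psi_k|w\le C2^{-k/2}$. Hence, with supremum norms taken over $[-1,1]$,

$$\eta_k=\gamma^{-1}\langle\varrho,\phi_k\rangle+d_k,\qquad|d_k|\le C2^{-k/2}(1+\|g\|_\infty).$$

Accordingly $g=g_0+g_1$, where

$$g_0=\gamma^{-1}J^{-\alpha}A_m\varrho,\qquad g_1=\sum_{k\le m}d_kJ^{-\alpha}\phi_k .$$

By property 1, $\|g_0\|_\alpha\le C$.

*Step 2: the term $g_1$.* For complex $t$ we have $|J^{-\alpha}\phi_k(t)|\le Ck^\alpha e^{Ck|\operatorname{Im}t|}$. So on a fixed narrow strip $\Sigma$ around the real axis,

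$$\sup_\Sigma|g_1|\le C(1+\|g_1\|_\infty).$$

On $(-1/2,0)$ we have $g_1=f-r-g_0$, so $\|g_1\|_{L^2(-1/2,0)}\le C$.

By Montel's theorem and the identity theorem, for every $\epsilon>0$ there is $C_\epsilon$ such that all bounded holomorphic $F$ on $\Sigma$ satisfy

$$\|F\|_\infty\le\epsilon\sup_\Sigma|F|+C_\epsilon\|F\|_{L^2(-1/2,0)} .$$

Taking $\epsilon$ small gives $\sup_\Sigma|g_1|\le C$, and hence $\|g_1\|_{\alpha+1}\le C$. By (A.8), $|\langle r,\mu_vg_1'\rangle_w|\le Cm^{-2\alpha}$. We have also shown that $\|f-g\|_\alpha\le C$.

*Step 3: the term $z$.* Let $d=\lceil\alpha\rceil$. Choose $\psi^\circ\in L^2(1,2)$ orthogonal to the polynomials of degree less than $d$, with $\int\psi^\circ\psi=1$. For a function $F$ on $(-1,1)$ put $F_k(x)=F(1-2^{-k}x)$, $1<x<2$, and

$$\Gamma F(t)=\sum_{k\ge1}\Big(\int F_k\psi^\circ\Big)\,\mu_v(t)\,\frac d{dt}\psi\big(2^k(1-t)\big).$$

Then $\Gamma z=\mu_vz'$, and

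$$(\Gamma F)_k(x)=-\Big(\int F_k\psi^\circ\Big)\,2^k\mu_v(1-2^{-k}x)\,\psi'(x).$$

Because $\mu_v(1)=0$, the functions $2^k\mu_v(1-2^{-k}x)$ are bounded in $C^d[1,2]$, uniformly in $k$. Moreover

$$\Big|\int F_k\psi^\circ\Big|\le C\min\big(\|F_k\|_{L^2},\|F_k^{(d)}\|_{L^2}\big).$$

Rescale and sum over the disjoint dyadic intervals, on each of which $w$ varies by a bounded factor. This shows that $\Gamma$ is bounded on $L^2(w)$, on $L^2(-1,1)$ and on $H^d$. By interpolation it is bounded on $H^\alpha$. Since $z=(f-g)-r$, (A.8) gives

$$|\langle r,\mu_vz'\rangle_w|\le|\langle r,\Gamma(f-g)\rangle_w|+|\langle r,\Gamma r\rangle_w|\le Cm^{-2\alpha}.$$

*Step 4: the term $g_0$.* The operator $(J^\alpha\mu_vJ^{-\alpha}-\mu_v)\partial$ is bounded on $L^2(\mathbb T)$. Indeed, its Fourier entry $(k+l,k)$ is at most $C(1+|l|)^\alpha|\hat\mu_v(l)|$ in modulus. Therefore

$$\gamma\langle r,\mu_vg_0'\rangle_w=\langle\varrho,\mu_v\partial A_m\varrho\rangle+O(m^{-2\alpha}).$$

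The inner product on the right is real, so

$$2\langle\varrho,\mu_v\partial A_m\varrho\rangle=\big\langle\varrho,\big(\mu_v[\partial,A_m]+[\mu_v,A_m\partial]\big)\varrho\big\rangle .$$

Expanding $\mu_v$ in powers of $U$ gives $\|[\mu_v,A_m\partial]\|\le C\|[U,A_mD]\|$. Further,

$$[U,A_mD]=[U,A_m]D-A_mU,$$

and $[U,A_m]$ vanishes on frequencies of modulus above $Cm$. Properties 1 and 3 now give

$$|\langle\varrho,\mu_v\partial A_m\varrho\rangle|\le Cm^{2\alpha+(1-\sigma)/2}\|\varrho\|^2\le Cm^{-2\alpha+(1-\sigma)/2}.$$

Together with Steps 2 and 3, this proves the lemma. ∎

### A.6 Proof of Theorem 2.3

Use the localization of Section A.2 with $I_0\subset I_1$. Suppose that $\Lambda_m^{2\alpha-1}b(m)\to0$ along a subsequence. We drop the index $m$ from $P_m$, $Q_m$ and $S_m$, and write $A\approx A'$ if $\|A-A'\|\to0$ along that subsequence.

By **(approx)**, $Q$ and $S$ tend to zero strongly. Their products with a fixed compact operator therefore tend to zero in norm. Let $\Pi=1_{\{D\ge0\}}$.

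*Step 1: $S\Pi\approx\Pi S$.* Fix $K\ge1$ and put $N=K\Lambda_m$. Let $F$ have frequencies in $[-N,-K]$ and $G$ in $[K,N]$. Comparing Fourier entries shows that

$$\langle SF,G\rangle=\int_0^\infty\big\langle[D,S]e^{-x|D|}F,\ e^{-x|D|}G\big\rangle\,dx .$$

By (A.4) and the Cauchy–Schwarz inequality,

$$|\langle SF,G\rangle|\le C\big(K^{-1}+b(m)N^{2\alpha-1}\big)\|F\|\|G\| .$$

The low frequencies are negligible, since $S1_{\{|D|<K\}}\approx0$.

For the high frequencies write $S=\zeta^2-Z^*PZ$. Condition **(Bern)** gives $\|1_{\{|D|>N\}}Z^*P\|\le C\Lambda_m/N=C/K$. Smoothness of $\zeta$ gives

$$\|1_{\{D>N\}}\zeta^2(I-\Pi)\|+\|\Pi\zeta^21_{\{D<-N\}}\|\le C/K .$$

Altogether $\limsup\|\Pi S(I-\Pi)\|\le C/K$. Since $K$ is arbitrary and $S$ is self-adjoint, the claim follows.

*Step 2: an operator that nearly preserves $V_m$.* Let $u$ be a smooth unimodular function on $\mathbb T$ with winding number one, equal to $1$ outside $[-1,1]$. Put

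$$Y=(u-1)\Pi,\qquad W=I+ZYZ^* .$$

By **(loc)** and its adjoint, $Q\varphi\approx\varphi Q$ for all $\varphi\in C_c^\infty(-1,1)$. This applies to $ZZ^*$, which is multiplication by $\zeta^2\circ y$, and to $(u-1)\circ y$. The second case gives $S(u-1)\approx(u-1)S$. With Step 1 we get $SY\approx YS$.

Since $Z^*ZY=\zeta^2Y=Y$, it follows that

$$QWP=Q(ZZ^*)ZYZ^*P\approx ZSYZ^*P\approx ZYSZ^*P=ZYZ^*\,Q(ZZ^*)P\approx0 .$$

*Step 3: the index.* The projection $\Pi$ commutes with continuous multipliers modulo compact operators. On the range of $\iota$, the operator $W$ is therefore unitarily equivalent to a compact perturbation of $u\Pi+I-\Pi$. On the orthogonal complement it is the identity. Hence $W$ is unitary modulo compact operators.

By homotopy invariance, the Fredholm index of $W$ equals that of $U\Pi+I-\Pi$. The latter is an isometry whose range has codimension one, so the index is $-1$. Take the partial isometry in the polar decomposition of $W$ and extend it isometrically to its finite dimensional kernel. This gives an isometry $W_0$ which is not onto, and for which $W-W_0$ is compact. Thus $QW_0P\approx0$.

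It follows that $\|PW_0g\|_w\ge(1-o(1))\|g\|_w$ on $V_m$. Since $V_m$ has finite dimension, the adjoint obeys the same bound:

$$\|PW_0^*g\|_w\ge(1-o(1))\|g\|_w,\qquad g\in V_m .$$

Take a unit vector $e\in\ker W_0^*$ and $g=Pe$. Then $\|g\|_w\to1$, while $\|W_0^*g\|_w=\|W_0^*Qe\|_w\to0$. This contradiction proves the theorem. ∎
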